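# How Depth Changes the Uncertainty of a ReLU Critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exploration with a non-linear critic is driven by its width function, and the eluder dimension counts how often that width can be large. We ask how this count depends on the depth of a ReLU critic. For inputs in the plane, every fixed architecture with one hidden layer has eluder dimension $\varepsilon^{-3/2+o(1)}$, however many units it has. With two or more hidden layers of at least four units, it is $\Theta(\varepsilon^{-2})$. The gap is intrinsic to exploration: the corresponding minimax bandit regrets are $T^{5/7+o(1)}$ (from three units on) and $T^{3/4+o(1)}$. A polynomial gap persists in every input dimension above two. The upper bound rests on a sequential form of an incidence theorem developed for Heilbronn's triangle problem.

## 1 Introduction

The width of a critic class at an input is the largest disagreement there between two critics that nearly agree on the data. The actor-critic method ENIAC of Feng, Yin, Agarwal and Yang (2021) turns this width into a bonus, and runs for a number of epochs proportional to the eluder dimension of the class. Its experiments use ReLU networks on a task with a planar state space, and the quantity they vary is the depth. Its theory does not say what depth does. This suggests a question: *does a deeper ReLU critic stay uncertain for longer?*

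We show that, in its dependence on the accuracy, the answer changes exactly once, between one hidden layer and two. In the plane, for any fixed number $m\ge4$ of units per layer, the rates are as follows.

| Hidden layers | Eluder dimension | Minimax regret |
|---|---|---|
| one | $\varepsilon^{-3/2+o(1)}$ | $T^{5/7+o(1)}$ |
| two or more | $\Theta(\varepsilon^{-2})$ | $T^{3/4+o(1)}$ |

The second row is elementary, since two hidden layers can build a small bump. Our main contribution is the upper bound in the first row. A unit in a shallow network is constant along lines. We show that, in any sequence of substantially more than $\varepsilon^{-3/2}$ separated inputs, some input has enough predecessors along such lines to determine the network's value there.

**Related Work.** Russo and Van Roy (2013) introduced the eluder dimension and bounded it for generalized linear classes. Huang et al. (2021) treat kernel classes, and Bakhtiari et al. (2025) give a localized version. For a ReLU unit in dimension $d$, Li et al. (2022) and Dong et al. (2021) state lower bounds with exponents $d/2$ and $d-1$. Both exponents equal $1$ in the plane. The only upper bound we know for shallow ReLU networks is the exponent $d$, shared by all Lipschitz functions. It corresponds to the Lipschitz bandit rate $T^{(d+1)/(d+2)}$ (Kleinberg et al., 2008). Xu et al. (2024) obtain smaller regret under additional assumptions on the units and the action set.

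The closest work in technique is that of Cohen, Pohoata and Zakharov (2025). They prove that among $\delta^{-3/2-\kappa}$ points in a square, each carrying a line through it, some point lies within $\delta$ of another point's line. We borrow their phase-space cells, their limiting Lipschitz profile, and their comparison of a coarse incidence count with a high-low inequality (see also Guth, Solomon and Wang, 2019).

Their theorem does not apply here for two reasons. An eluder sequence constrains only *earlier* points, and the units of a network can cancel one another on the data. The new steps are an ordered incidence theorem that also reaches prescribed parallel lines, and an argument that rules out cancellation.

**Notation.** We write $[n]=\{1,\dots,n\}$, $|x|$ for the Euclidean norm, and $t_+=\max(t,0)$. For a dataset $\mathcal Z$, let $\|f\|_{\mathcal Z}^2=\sum_{x\in\mathcal Z}f(x)^2$. Implicit constants and $o(1)$ terms may depend on the architecture.

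## 2 Setting

**Function Class.** Inputs lie in the unit ball of $\mathbb R^d$. Let $\mathcal F_{D,m}$ be the class of scalar ReLU networks with $D$ hidden layers of $m$ units each, with all weights and biases in $[-2,2]$. For a critic with one output per action, our upper bounds on the eluder dimension are multiplied by the number of actions.

**Width and Eluder Dimension.** Let $\Delta\mathcal F=\{f-f':f,f'\in\mathcal F\}$. The width at $x$, given data $\mathcal Z$ and tolerance $\varepsilon$, is
$$w_\varepsilon(\mathcal Z,x)=\sup\{f(x):f\in\Delta\mathcal F,\ \|f\|_{\mathcal Z}\le\varepsilon\}.$$

**Definition 1 (Eluder Dimension).** $\dim_E(\mathcal F,\varepsilon)$ is the largest length of a sequence $x_1,\dots,x_n$ such that, for some $\varepsilon'\ge\varepsilon$, we have $w_{\varepsilon'}(\{x_1,\dots,x_{i-1}\},x_i)>\varepsilon'$ for all $i$.

**Regret.** A learner is given a finite action set in the unit ball and plays for $T$ rounds. Action $x$ returns $f^\star(x)$ plus standard Gaussian noise, where $f^\star\in\mathcal F$ is unknown. Let $R_T(\mathcal F)$ be the minimax expected regret, maximized over action sets.

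## 3 Theory

We state the results here and prove them in the appendices.

### 3.1 Main Results for the Eluder Dimension

**Theorem 3.1 (Eluder Dimension and Depth).** Fix $d\ge2$, and let $\varepsilon\to0$.

1. For every $m\ge1$,
$$\Omega\big(\varepsilon^{-(d+1)/2}\big)\le\dim_E(\mathcal F_{1,m},\varepsilon)\le\varepsilon^{-(d-1/2)-o(1)}.$$
In particular, $\dim_E(\mathcal F_{1,m},\varepsilon)=\varepsilon^{-3/2+o(1)}$ when $d=2$.
2. For every $D\ge2$ and $m\ge2d$, $\dim_E(\mathcal F_{D,m},\varepsilon)=\Theta(\varepsilon^{-d})$.

**Units versus layers.** In the plane, a single unit already attains the exponent $3/2$, and no fixed number of further units in that layer raises it. Five units arranged in two layers raise it to $2$.

**The networks used by ENIAC.** The experiments of Feng et al. use two, four and six hidden layers. All three architectures have the same exponent, so the exponent does not explain the differences observed among them.

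### 3.2 Main Results for Regret

A large eluder dimension need not make a problem hard. Here the gap in exponents is also a gap in the cost of exploration.

**Theorem 3.2 (Regret and Depth).** Fix $d\ge2$. Then
$$R_T(\mathcal F_{1,m})\le T^{\frac{2d+1}{2d+3}+o(1)}\quad(m\ge1),\qquad R_T(\mathcal F_{D,m})=T^{\frac{d+1}{d+2}+o(1)}\quad(D\ge2,\ m\ge2d).$$
For $d=2$ and $m\ge3$ the first bound is tight: $R_T(\mathcal F_{1,m})=T^{5/7+o(1)}$.

The upper bounds are attained by optimism over least-squares confidence sets. We make no claim about computation.

## 4 Conclusion

A second hidden layer makes a ReLU critic polynomially more costly to explore with, and further layers leave the exponent unchanged. The exponents are sharp in the plane. For $d\ge3$ we prove the separation but do not determine the shallow exponent. Our $o(1)$ terms come from a limiting argument and are not explicit.

## References

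- A. Bakhtiari, A. Ayoub, S. Robertson, D. Janz, C. Szepesvári. Eluder dimension: localise it! NeurIPS 2025. arXiv:2601.09825.
- A. Cohen, C. Pohoata, D. Zakharov. Lower bounds for incidences. *Invent. Math.*, 2025.
- K. Dong, J. Yang, T. Ma. Provable model-based nonlinear bandit and reinforcement learning: shelve optimism, embrace virtual curvature. 2021. arXiv:2102.04168.
- F. Feng, W. Yin, A. Agarwal, L. F. Yang. Provably correct optimization and exploration with non-linear policies. 2021. arXiv:2103.11559.
- L. Guth, N. Solomon, H. Wang. Incidence estimates for well spaced tubes. *GAFA*, 2019.
- K. Huang, S. Kakade, J. Lee, Q. Lei. A short note on the relationship of information gain and eluder dimension. 2021. arXiv:2107.02377.
- R. Kleinberg, A. Slivkins, E. Upfal. Multi-armed bandits in metric spaces. STOC 2008.
- G. Li, P. Kamath, D. Foster, N. Srebro. Understanding the eluder dimension. NeurIPS 2022. arXiv:2104.06970.
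- C. Pohoata. The sharp exponent for the minimal distance problem. Preprint, 2026 (cited from memory).
- D. Preiss. Differentiability of Lipschitz functions on Banach spaces. *J. Funct. Anal.*, 1990.
- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS 2013.
- K. Xu, H. Bastani, S. Goel, O. Bastani. Stochastic bandits with ReLU neural networks. 2024. arXiv:2405.07331.

## A Proof Setup

### A.1 Definition and Notation

The planar upper bound is proved by contradiction. We therefore work along a sequence $\delta\to0$, with a finite ordered index set $X$ for each $\delta$, and we pass to subsequences freely. A *constant* does not depend on $\delta$. We write:

- $u\lessapprox v$ if $u\le\delta^{-o(1)}v$;
- $u\approx v$ if $u$ and $v$ are positive and $u\lessapprox v\lessapprox u$;
- $u\ll v$ if $u\le\delta^cv$ for a constant $c>0$.

A subset $Y\subseteq X$ is *large* if $|Y|\approx|X|$.

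A *dense configuration* assigns to each $i\in X$ a point $x_i=(u_i,y_i)$ in the unit disc and a slope $q_i\in[-1,1]$. We require that the minimum distance between points is $\gg\delta$, and that $|X|\approx\delta^{-N}$ for a constant $N>3/2$. Separation forces $N\le2$. The height of $x_j$ above the line of $i$ is
$$H_{ij}=y_j-y_i-q_i(u_j-u_i).$$

Let $\mathbb T=\{(a,b):a,b\ge0,\ a+b\le1\}$, and let $e_1,e_2$ be the standard basis. For $z=(a,b)\in\mathbb T$, put $\bar q_i=\delta^b\lfloor q_i/\delta^b\rfloor$. The partition $P_z$ divides $X$ into *cells* according to the triple
$$\Big(\lfloor u_i/\delta^a\rfloor,\ \lfloor q_i/\delta^b\rfloor,\ \lfloor(y_i-\bar q_iu_i)/\delta^{a+b}\rfloor\Big).$$
If $i$ and $j$ share the first two entries, then $(y_j-\bar q_ju_j)-(y_i-\bar q_iu_i)$ is within $\delta^{a+b}$ of $H_{ij}$. This gives two facts.

**(F1)** Within a cell, $|u_i-u_j|\le\delta^a$, $|q_i-q_j|\le\delta^b$ and $|H_{ij}|\le2\delta^{a+b}$.

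**(F2)** If these three quantities are $O(\delta^\alpha)$, $O(\delta^\beta)$ and $O(\delta^\gamma)$ for all pairs in a set, then the set meets $O(\delta^{-(a-\alpha)_+-(b-\beta)_+-(a+b-\gamma)_+})$ cells of $P_z$.

For a function $\varphi$ on $\mathbb T$, define
$$G_s(z)=\varphi(z+se_1)+\varphi(z+se_2)-2\varphi(z),$$
$$E_t(z)=\varphi(z+te_1)+\varphi(z+te_2)-\varphi(z)-\varphi(z+(t,t)).$$

### A.2 Proof Sketch

1. We record the numbers of occupied cells in a Lipschitz function $h$ (Lemma B.1).
2. Either many points share a line, or $h$ is nearly affine and grows quickly on some square (Lemma E.1). In both cases many points have predecessors on their own line and on nearby parallels (Proposition B.3).
3. We apply this to the direction of every unit. The predecessors force several affine pieces of the network to nearly vanish at the new point. An alternating-sum identity then forces the network to do so as well (Theorem C.1).

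## B Analysis of Points and Lines

Fix a dense configuration.

**Lemma B.1 (Profile).** After replacing $X$ by a large subset, there is a function $h:\mathbb T\to[0,N]$ such that, uniformly in $z$:

- $P_z$ has $\lessapprox\delta^{-h(z)}$ occupied cells;
- each cell has $\lessapprox\delta^{h(z)}|X|$ elements.

Moreover, $h(0)=0$, and $h$ is nondecreasing and 2-Lipschitz in each coordinate. Both bounds pass to large subsets.

*Proof.* Enumerate the rational points of $\mathbb T$, and process the first $\lfloor\sqrt{\log(1/\delta)}\rfloor$ of them in turn. At $z$, keep the cells whose current size lies in the dyadic range $[M_z,2M_z)$ that accounts for the most elements. Each step loses a factor $O(\log(1/\delta))$, so the final set is large. Along a diagonal subsequence, $M_z\approx\delta^{h(z)}|X|$ for every rational $z$, which gives both bounds there.

Together the bounds show that the number of occupied cells is $\approx\delta^{-h(z)}$. Hence $h(0)=0$ and $h\le N$, and (F1) and (F2) give
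$$h(a',b')\le h(a,b)+2(a'-a)_++2(b'-b)_+.$$
Extend $h$ by continuity. Applying (F2) with finite rational nets of $\mathbb T$ gives the bounds uniformly in $z$. ∎

In the rest of this appendix, $G_s$ and $E_t$ refer to $\varphi(a,b)=h(a,b)-\frac32(a+b)$. Given $a$ and $\tau>0$, the *column* of $i$ is $\lfloor u_i/\delta^{a+\tau}\rfloor$.

**Lemma B.2 (Hits on Parallel Lines).** Fix constants $z=(a,b)$, $t>0$, $\eta\in(0,1)$, $b'\ge b+t$ and $\tau\in(0,\eta t/4)$, with $(a+t,b')\in\mathbb T$. Assume that:

1. $G_s(z)\ge\eta s$ for $t\le s\le1-a-b$, and $E_t(z)\le\eta t/4$;
2. $h(z+te_1)<N$ and $h(z+te_2)<N$;
3. $h(a+\tau,b')-h(a,b')>\tau$.

Let $Y$ be large, and let $\mathcal O$ be a list of boundedly many offsets with $|o|\le\delta^{a+b+t}$. Call $j\in Y$ an *$o$-hit* of $i$ if $j<i$, both lie in one cell of $P_z$, and $|H_{ij}-o|\le40\delta$.

Then, for small $\delta$, at least three quarters of the $i\in Y$ have a side, left or right, with the following property. For every $o\in\mathcal O$, the $o$-hits of $i$ occupy at least three columns on that side, not counting the column of $i$ and its neighbours.

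*Proof.* Suppose not. By pigeonholing, there are a large $Z\subseteq Y$ and offsets $o^-,o^+$ as follows. Every $i\in Z$ has a set $B_i$ of at most seven columns, including its own, outside which it has no $o^-$-hit on the left and no $o^+$-hit on the right.

Let $\Pi$ be the set of pairs $(i,j)$ from $Z$ that lie in one cell of $P_z$, with $j<i$ and the column of $j$ outside $B_i$. Fix a smooth $\psi\ge0$ that equals $1$ on $[-10,10]$ and vanishes outside $[-20,20]$. Put
$$I(w)=\sum_{(i,j)\in\Pi}\frac1w\,\psi\Big(\frac{H_{ij}-o^\pm}{w\,\delta^{a+b}}\Big),$$
where the sign is the side of $i$ on which $j$ lies. We bound $I(\delta^t)$ in two ways.

*Upper bound.* Halve $w$ repeatedly, starting from $\delta^t$, until $w\delta^{a+b}\in[\delta,2\delta)$. At that scale $I(w)=0$, since $\Pi$ contains no hits. The difference $I(w)-I(w/2)$ is the same sum with $\psi$ replaced by $\chi(x)=\psi(x)-2\psi(2x)$, which has integral zero.

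Fix a cell and one of its $O(\delta^{-\tau})$ columns for $j$. Let $\bar u$ and $\bar q$ be the left endpoints of the cell's intervals, and set
$$U=\frac{u-\bar u}{\delta^a},\quad Q=\frac{q-\bar q}{\delta^b},\quad V=\frac{y-\bar qu}{\delta^{a+b}},\quad C_i=V_i-Q_iU_i+\frac{o^\pm}{\delta^{a+b}}.$$
The argument of $\chi$ becomes $(V_j-Q_iU_j-C_i)/w$.

Write $w=\delta^s$. By (F2), the indices with $(U_j,V_j)$ in a square of side $w$ meet $O(1)$ cells of $P_{z+se_1}$. For each of the two offsets, the indices with $(Q_i,C_i)$ in such a square meet $O(1)$ cells of $P_{z+se_2}$. Apply Lemma E.2, and sum over cells, columns and scales:
$$I(\delta^t)\lessapprox\delta^{-\tau}|X|^2\max_{t\le s\le1-a-b}\delta^{h(z)+G_s(z)/2}\le|X|^2\delta^{h(z)+\eta t/2-\tau}.\tag{1}$$

*Lower bound.* Write $h_1=h(z+te_1)$ and $h_2=h(z+te_2)$. On $Z$, let $\mathcal P$ be the common refinement of $P_z$, $P_{z+te_1}$ and the columns. Let $\mathcal L$ be the common refinement of $P_z$ and $P_{z+te_2}$. By (F2), $|\mathcal P|\lessapprox\delta^{-h_1}$ and $|\mathcal L|\lessapprox\delta^{-h_2}$.

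Call $k$ *central* if it has at least $|Z|/(8|\mathcal P|)$ predecessors in its $\mathcal P$-class and at least $|Z|/(8|\mathcal L|)$ successors in its $\mathcal L$-class. Both thresholds exceed $1$ by assumption 2, so at least half of $Z$ is central. Hence there are $\gtrapprox|X|^2\delta^{h_2}$ pairs $k<i$ in one $\mathcal L$-class with $k$ central.

We discard the pairs in which the column of $k$ belongs to $B_i$. To count them, put $z'=(a,b')$.

- There are $\lessapprox\delta^{-h(z')}$ choices for the $P_{z'}$-cell of $k$.
- This cell meets $O(1)$ cells of $P_{z+te_2}$, which leaves $\lessapprox\delta^{h_2}|X|$ choices for $i$.
- Its part in the columns $B_i$ meets $O(\delta^{-\tau})$ cells of $P_{z'+\tau e_1}$, which leaves $\lessapprox\delta^{h(z'+\tau e_1)-\tau}|X|$ choices for $k$.

By assumption 3 the product is $\ll|X|^2\delta^{h_2}$, so almost all pairs remain.

Extend each remaining pair by a predecessor $j$ of $k$ in its $\mathcal P$-class. This gives $\gtrapprox|X|^3\delta^{h_1+h_2}$ triples $j<k<i$ with $(i,j)\in\Pi$. By (F1),
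$$|H_{ij}|=|H_{ik}+H_{kj}+(q_k-q_i)(u_j-u_k)|\le5\delta^{a+b+t}.$$
So each such pair $(i,j)$ contributes $\delta^{-t}$ to $I(\delta^t)$.

Given $(i,j)$, the index $k$ lies in the intersection of a $\mathcal P$-class and an $\mathcal L$-class. By (F2), this intersection meets $O(\delta^{-t})$ cells of $P_{z+(t,t)}$. Dividing by the resulting bound on the number of choices for $k$,
$$I(\delta^t)\gtrapprox|X|^2\delta^{h_1+h_2-h(z+(t,t))}=|X|^2\delta^{h(z)+E_t(z)}\ge|X|^2\delta^{h(z)+\eta t/4}.$$
Since $\tau<\eta t/4$, this contradicts (1). ∎

**Proposition B.3 (Witnesses).** After replacing $X$ by a large subset, uncountably many constants $a\in(0,1)$ have the following property.

Let $Y$ be large, and let $\mathcal O\ni0$ be a list of boundedly many offsets. Then there are a constant $b\ge0$, a sign $\sigma$ and a large $Y'\subseteq Y$ as follows. For every $i\in Y'$ and every $o\in\mathcal O$ with $|o|\le\delta^{a+b}$, there are $j,j'\in Y$, both preceding $i$, with
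$$H_{ij}=o+O(\delta),\qquad H_{ij'}=o+O(\delta),\qquad\sigma(u_j-u_i)\approx\sigma(u_{j'}-u_j)\approx\delta^a.$$
For $o=0$, the slopes $q_j$ and $q_{j'}$ are in addition within $\delta^b$ of $q_i$.

We call $j$ and $j'$ the *$o$-witnesses* of $i$.

*Proof.* Take $h$ from Lemma B.1.

*Case 1: $h(a_0,b)<N$ at some point with $a_0+b=1$.* For $a\in[a_0,1]$, refine $P_{(a_0,b)}$ by $\lfloor u_i/\delta^a\rfloor$. The proof of Lemma B.1 gives, on a large subset, a continuous nondecreasing profile $g(a)$ for these partitions. We have $g(a_0)<N$. Also $g(1)=N$, because the cells at $a=1$ have diameter $O(\delta)$ and are singletons. For each value in $(g(a_0),N)$, take the largest $a$ at which $g$ attains it. This gives uncountably many $a$ with $g(a+\tau)>g(a)$ for all small $\tau>0$.

Fix such $a$ and $\tau$. Consider the $i\in Y$ whose predecessors in $Y$, within their refined cell, occupy fewer than nine columns. In each cell these indices form an initial segment lying in at most nine columns. Their total number is therefore $\lessapprox\delta^{g(a+\tau)-g(a)}|X|\ll|Y|$.

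Every other $i$ has predecessors in three columns on one side, none equal or adjacent to its own. Choose $j$ from the nearest of the three and $j'$ from the farthest. Now let $\tau\to0$ sufficiently slowly, and pigeonhole the side. By (F1), the heights are at most $2\delta$ and the slopes are within $\delta^b$. Since $\delta^{a+b}\le\delta$, the same witnesses serve for every permitted offset.

*Case 2: $h=N$ whenever $a+b=1$.* Apply Lemma E.1 with $\eta=(N-3/2)/10$ to obtain a square $R=(a^*,b^*)+[0,3t]^2$. For $z\in R$, the two increments $h(z+te_1)-h(z)$ and $h(z+te_2)-h(z)$ sum to at least $(3+\eta)t$, and each is at most $2t$. So each is at least $(1+\eta)t$.

It follows that $h<N$ on $R$. It also follows that, with $b'=b^*+3t$, we have $\partial_ah(a,b')>1$ for a set of $a\in[a^*,a^*+t]$ of positive measure. Fix such an $a$.

For every small $\tau$, Lemma B.2 applies at each of the three levels $z=(a,b^*+lt)$, $l=0,1,2$. At each level we use those offsets of $\mathcal O$ that the lemma permits. Let $\tau\to0$ sufficiently slowly. At least a quarter of $Y$ has a good side at all three levels, and for each such index two levels have the same side. Pigeonholing gives a large $Y'$ with common levels $l<l'$ and a common side $\sigma$.

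Put $b=b^*+l't$. Every offset with $|o|\le\delta^{a+b}$ is permitted at level $l$, which supplies witnesses as in Case 1. For $o=0$ we use level $l'$, where the slopes in a cell differ by at most $\delta^b$. ∎

## C Analysis of Shallow Networks

**Theorem C.1 (Main Result: The Planar Bound).** Fix $m\ge1$, $C\ge1$ and $\kappa\in(0,1)$, and let $\delta$ be sufficiently small. Let $x_1,\dots,x_n$ lie in the unit disc, and let
$$f_i=\Lambda_i+\sum_{l=1}^mc_{il}|\ell_{il}|,$$
where $\Lambda_i$ and $\ell_{il}$ are affine, $|\nabla\Lambda_i|\le C$, $|c_{il}|\le C$ and $|\nabla\ell_{il}|=1$. If
$$|f_i(x_i)|\ge\delta^{1-\kappa}\quad\text{for all }i,\qquad|f_i(x_j)|\le C\delta\quad\text{for all }j<i,$$
then $n\le\delta^{-3/2-\kappa}$.

*Proof.* Suppose the claim fails along a sequence $\delta\to0$, and let $X=[n]$. The functions are $O(1)$-Lipschitz, so the points are at mutual distance $\gg\delta$.

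*Step 1: normalization.* Write $\ell_{il}(x)=\beta_{il}+n_{il}\cdot(x-x_i)$, and put $\nu=\delta^{1-\kappa/2}$. Clipping $\beta_{il}$ to $[-2,2]$ changes $|\ell_{il}|$ on the disc by a constant, which we absorb into $\Lambda_i$. Next replace by $\nu$ every $\beta_{il}$ with $|\beta_{il}|<\nu$. This changes $f_i$ by $O(\nu)$. We now have
$$|f_i(x_i)|\gg\nu\gg\delta,\qquad|f_i(x_j)|=O(\nu)\ \ (j<i),\qquad\nu\le|\beta_{il}|\le2.\tag{2}$$

Passing to a large subset, assume that for each $k$ all the vectors $n_{ik}$ lie within angle $1/10$ of one unit vector $e^k$. Use positively oriented coordinates whose second axis is $e^k$. In these coordinates, let $v_{ik}=(1,q_{ik})$ be orthogonal to $n_{ik}$. For each $k$ this is a dense configuration, with heights $H_{ij}=\det(v_{ik},x_j-x_i)$.

Now pigeonhole the signs and dyadic sizes of
$$\beta_{il},\qquad n_{il}\cdot v_{ik},\qquad n_{il}\cdot e^k,\qquad\theta_{ikl}:=\det(v_{ik},v_{il}),$$
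putting all values of size at most $\delta^2$ in one class. On a large subset, each of these quantities is either *negligible* (at most $\delta^2$ for all $i$), or has a fixed sign and size $\approx\delta^\omega$ for a constant $\omega$. Write $\omega_{kl}$ for the exponent of $\theta_{ikl}$. Let $\Gamma$ be the countable additive group generated by $1$ and all these exponents.

*Step 2: generic scales.* Apply Proposition B.3 to each of the $m$ configurations. Since each has uncountably many admissible values of $a$, we can choose $a_1,\dots,a_m$ so that
$$\Gamma,\ a_1+\Gamma,\ \dots,\ a_m+\Gamma\quad\text{are distinct cosets.}\tag{3}$$
Put $r_k=\delta^{a_k}$, and relabel the units so that $r_1\ll\dots\ll r_m$.

Starting from $Y_0=X$, use the proposition for $k=1,\dots,m$ in turn. At stage $k$, take $Y=Y_{k-1}$ and the offsets
$$0,\qquad\pm\delta^{a_l+\omega_{kl}},\qquad\pm2\delta^{a_l+\omega_{kl}},$$
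for those $l<k$ with $\theta_{ikl}$ not negligible. This yields $b_k$, $\sigma_k$ and a large $Y_k\subseteq Y_{k-1}$.

Fix $i\in Y_m$. For $S\subseteq[m]$, define
$$x_S=x_i+\sum_{l\in S}\sigma_lr_lv_{il}.$$

*Step 3: the affine piece at $x_S$.* Let $S\ne\emptyset$ and $k=\max S$. Then $x_S=x_i+\lambda_Sv_{ik}+\mu_Se^k$, where
$$\sigma_k\lambda_S\approx r_k,\qquad\mu_S=\sum_{l\in S\setminus\{k\}}\sigma_lr_l\theta_{ikl}.$$
By (3), one of two cases holds.

- (I) $|\mu_S|\ll\delta$.
- (II) $|\mu_S|\gg\delta$, and a single term, with index $p<k$, dominates the sum.

Say that a point $x_i+\lambda v_{ik}+\mu e^k$ has *type $S$* if $\sigma_k\lambda\approx r_k$ and, in addition, $|\mu|\lessapprox\delta$ in case (I), or $\mu/\mu_S\approx1$ in case (II). At such a point,
$$\ell_{il}=\beta_{il}+\lambda\,n_{il}\cdot v_{ik}+\mu\,n_{il}\cdot e^k.$$
Terms of size $\lessapprox\delta$ are dominated by $\beta_{il}$. Each remaining term has a fixed sign and a fixed exponent, lying in $\Gamma$, $a_k+\Gamma$ and $a_p+\Gamma$ respectively. By (3), one term dominates.

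Thus every $\ell_{il}$ has the same nonzero sign at all points of type $S$. At these points, which include $x_S$, the function $f_i$ agrees with one affine function $\Lambda_S$. Its gradient is bounded.

*Step 4: we claim that $|\Lambda_S(x_i)|\lessapprox\nu$.* We use linear extrapolation in the following form. Suppose $|\Lambda_S|\lessapprox\nu$ at two points that lie within $O(\delta)$ of a line and at distance $\approx r\gg\delta$ from each other. Then $|\Lambda_S|\lessapprox\nu$ at every point of that line within distance $\lessapprox r$ of them. By (2), $|\Lambda_S|\lessapprox\nu$ at every predecessor of $i$ that has type $S$.

In case (I), the two $0$-witnesses of $i$ in direction $k$ have type $S$. Extrapolating from them proves the claim.

In case (II), suppose first that $\omega_{kp}\ge b_k$. Put $o=\operatorname{sign}(\mu_S)\delta^{a_p+\omega_{kp}}$. Since $a_p>a_k$, we have $\delta\ll|o|\ll\delta^{a_k+b_k}$. So $i$ has $o$-witnesses and $2o$-witnesses, and all four have type $S$. Extrapolation gives $|\Lambda_S|\lessapprox\nu$ at $x_i+oe^k$ and at $x_i+2oe^k$, and hence at $x_i$.

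Suppose instead that $\omega_{kp}<b_k$. Let $j$ be either $0$-witness of $i$ in direction $k$. Then $j\in Y_{k-1}\subseteq Y_p$, so $j$ has two $0$-witnesses in direction $p$. They precede $i$ and have the form
$$x_j+\lambda'v_{jp}+O(\delta),\qquad\sigma_p\lambda'\approx r_p.$$
Because $|v_{ik}-v_{jk}|\le\delta^{b_k}$,
$$\det(v_{ik},v_{jp})=\theta_{jkp}+O(\delta^{b_k}).$$
This has the sign and exponent of $\theta_{ikp}$. Since also $r_p\ll r_k$, both witnesses of $j$ have type $S$. Extrapolating in direction $v_{jp}$ gives $|\Lambda_S(x_j)|\lessapprox\nu$. This holds for both choices of $j$, and extrapolating in direction $v_{ik}$ proves the claim.

*Step 5: the alternating sum.* For every $S\subseteq[m]$, including the empty set, the affine piece at $x_S$ is
$$\Lambda_S=\Lambda_i+\sum_lc_{il}\operatorname{sign}(\ell_{il}(x_S))\,\ell_{il}.$$
Since $n_{il}\cdot v_{il}=0$, the $l$-th sign does not change when $l$ is added to or removed from $S$. Therefore $\sum_S(-1)^{|S|}\Lambda_S=0$. Evaluating at $x_i$ and using Step 4 gives
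$$|f_i(x_i)|=|\Lambda_\emptyset(x_i)|\lessapprox\nu,$$
which contradicts (2). ∎

## D Proofs of the Main Theorems

An *$\varepsilon$-star* of size $n$ consists of points $x_1,\dots,x_n$ and functions $f_1,\dots,f_n\in\mathcal F$ with $f_i(x_j)=\varepsilon\mathbf 1\{i=j\}$.

### D.1 Proof of Theorem 3.1

*One layer, upper bound.* Take an eluder sequence of length $n$, with witnessing functions $f_i\in\Delta\mathcal F_{1,m}$. Multiplying them by $\varepsilon/\varepsilon'\le1$ gives $|f_i(x_i)|>\varepsilon$ and $\sum_{j<i}f_i(x_j)^2\le\varepsilon^2$.

Fix $\kappa\in(0,1)$, and define $\delta$ by $\varepsilon=2\delta^{1-\kappa}$. Each $i$ has at most $4\delta^{-2\kappa}$ predecessors $j$ with $|f_i(x_j)|>\delta$. Greedy colouring gives a subsequence of length $\Omega(n\delta^{2\kappa})$ with no such pair.

Pigeonhole the last $d-2$ coordinates into a cube of side $\delta$, keeping a fraction $\Omega(\delta^{d-2})$ of the subsequence. Replacing these coordinates by a common value changes each $f_i(x_j)$ by $O(\delta)$. Since $t_+=(t+|t|)/2$, Theorem C.1 applies with $2m$ units. Hence $n=O(\delta^{-(d-1/2)-3\kappa})$, and $\kappa$ is arbitrary.

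*One layer, lower bound.* Choose $\Omega(\varepsilon^{-(d-1)/2})$ unit vectors with pairwise inner products at most $1-4\varepsilon$. Take the radii $\rho=\frac12,\frac12+2\varepsilon,\dots$ up to $1$, and list the points $\rho v$ in order of increasing radius. The unit $(v\cdot x-\rho+2\varepsilon)_+$ equals $2\varepsilon$ at $\rho v$ and vanishes at all earlier points. Comparing it with the zero network gives an eluder sequence of length $\Omega(\varepsilon^{-(d+1)/2})$.

*Two or more layers.* Let $L$ be a Lipschitz constant for $\Delta\mathcal F_{D,m}$. A set of diameter $\varepsilon/(2L)$ contains at most four points of an eluder sequence. Otherwise the function witnessing the last of them would exceed $\varepsilon'/2$ at four predecessors. This gives the bound $O(\varepsilon^{-d})$.

Conversely, the function $(\varepsilon-\|x-c\|_1)_+$ uses $2d$ units in the first layer and one in each later layer. A grid of centres $c$ gives an $\varepsilon$-star of size $\Omega(\varepsilon^{-d})$, and a $2\varepsilon$-star is an eluder sequence at scale $\varepsilon$. ∎

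### D.2 Proof of Theorem 3.2

*Upper bounds.* We use Propositions 2 and 3 of Russo and Van Roy (2013). For a bounded class with a sup-norm $1/T$-cover of size $\mathrm{poly}(T)$, they give least-squares confidence sets of squared radius $\beta=O(\log T)$ with two properties:

- with probability $1-O(1/T)$, all the sets contain $f^\star$;
- the width of the current set at the played action exceeds $\varepsilon$ in at most $(4\beta/\varepsilon^2+1)\dim_E(\mathcal F,\varepsilon)$ rounds.

Our classes have such covers, since they are Lipschitz in boundedly many parameters. When the sets contain $f^\star$, the regret of optimism is at most the sum of these widths. If $\dim_E(\mathcal F,\varepsilon)=O(\varepsilon^{-\gamma})$, summing over dyadic widths gives
$$R_T=O(\varepsilon T+\varepsilon^{-1-\gamma}\log T).$$
Take $\varepsilon=T^{-1/(\gamma+2)}$ and apply Theorem 3.1.

*Lower bounds.* Use an $\varepsilon$-star of size $n\ge2$ as the action set, where $\varepsilon^2\le n/(4T)$. Under zero rewards, some action $x_i$ is played at most $T/n$ times in expectation. The KL divergence from that law of the history to the law under $f_i$ is at most $\varepsilon^2T/(2n)\le1/8$. By Pinsker's inequality, $x_i$ is played at most $3T/4$ times in expectation under $f_i$, so the regret is at least $\varepsilon T/4$. Stars of size $\Omega(\varepsilon^{-\gamma})$ therefore give $R_T=\Omega(T^{(\gamma+1)/(\gamma+2)})$. For deep networks, take $\gamma=d$.

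For shallow networks in the plane, we use a number-field construction. It is not ours: we recall it from Pohoata (2026), and include a proof for completeness.

Fix a totally real number field of degree $k\ge2$, embedded in $\mathbb R$. Let $u$ range over its integers whose conjugates all lie in $[-R,R]$. Let $c$ range over its integers of trace zero whose conjugates all lie in $[-R^2,R^2]$. Counting lattice points gives $\Theta_k(R^{3k-2})$ pairs $(u,c)$. To each pair assign the point
$$\Big(\frac u{4R},\ \frac{u^2+c}{4R^2}\Big)$$
and the line through it of slope $2u/R$. The height of the point of $(u',c')$ above the line of $(u,c)$ is
$$\frac{(u'-u)^2+c'-c}{4R^2}.$$
If the numerator vanishes, taking traces gives $u=u'$, and then $c=c'$. Otherwise it is a nonzero algebraic integer with all conjugates at most $6R^2$ in size. Its norm is at least $1$ in absolute value, so the height is at least $\varepsilon:=(6R^2)^{-k}$ in absolute value.

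Let $H(x)$ be the height above one of these lines. The network $(H+\varepsilon)_+-2H_++(H-\varepsilon)_+$ belongs to $\mathcal F_{1,3}$. These networks form an $\varepsilon$-star of size $\Omega_k(\varepsilon^{-3/2+1/k})$. Since $k$ can be arbitrarily large, $R_T\ge T^{5/7-o(1)}$. ∎

## E Auxiliary Lemmas

The first lemma finds a flat region by nearly maximizing a slope, an idea familiar from Preiss (1990).

**Lemma E.1 (A Flat Square).** Let $0<\eta\le1/10$. Let $\varphi:\mathbb T\to\mathbb R$ be 2-Lipschitz for $\|\cdot\|_1$, with $\varphi(0)=0$ and $\varphi\ge10\eta$ on the edge $a+b=1$. Then there are $t>0$ and a square $R=z^*+[0,3t]^2$, with $R+[0,t]^2$ in the interior of $\mathbb T$, such that:

1. $G_s(z)\ge\eta s$ for all $z\in R$ and $t\le s\le1-\|z\|_1$;
2. $E_t(z)\le\eta t/4$ whenever $z$ and $z+(t,t)$ lie in $R$.

*Proof.* Call $(z,p)\in\mathbb T\times\mathbb R^2$ *admissible* if $\|z\|_1<1$, $p_1+p_2\ge0$, and

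- (i) $\varphi(z+y)\ge\varphi(z)+p\cdot y$ for all sufficiently small $y\in[0,\infty)^2$;
- (ii) $\inf_{0<s\le1-\|z\|_1}G_s(z)/s>\eta$.

Admissible slopes lie in $[-2,2]^2$. Put $c=\eta/8$ and $\Psi(p)=p_1+p_2+c|p|^2$, and let $\Psi^*$ be the supremum of $\Psi$ over admissible pairs. A minimizer of $\varphi-5\eta(a+b)$ is admissible with $p=(5\eta,5\eta)$, so $\Psi^*\ge10\eta$.

Set $M=10^4\eta^{-3}$ and $\zeta=\eta^2/(1000M)$. Choose an admissible $(z_0,p)$ with $\Psi(p)\ge\Psi^*-\zeta$. Then $p_1+p_2\ge8\eta$, and $v=\nabla\Psi(p)$ has positive entries. For some $\rho>0$, the function
$$F(x)=\varphi(z_0+x)-\varphi(z_0)-p\cdot x$$
is nonnegative and 6-Lipschitz on $W=[0,\rho]^2$. By (ii) and the Lipschitz property, every sufficiently small $x\in W$ satisfies
$$\inf_{\rho/2\le s\le1-\|z_0+x\|_1}G_s(z_0+x)/s>\eta.\tag{4}$$

We claim that, for small $t$, $F(e)\le\eta t/8$ at every $e=t(Mv+y)$ with $y\in[0,3]^2$. Suppose not. Put $\mu=\eta^2t/100$, and let $(x,\theta)$ minimize
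$$J(x,\theta)=F(x)+\sqrt{\eta^2|x-\theta e|^2+\mu^2}-\mu\theta$$
over $W\times[0,1]$. We have $J(0,0)=\mu$. Since $F$ is nonnegative and 6-Lipschitz, $J(\cdot,1)\ge\frac\eta6F(e)-\mu>\mu$. Thus $\theta<1$ and $\eta|x-\theta e|\le2\mu$. In particular $|x|=O(Mt)$.

Define
$$\xi=-\frac{\eta^2(x-\theta e)}{\sqrt{\eta^2|x-\theta e|^2+\mu^2}},\qquad|\xi|\le\eta.$$
Optimality in $\theta$ gives $\xi\cdot e\ge\mu$. Optimality in $x$ gives, for $x+x'\in W$, both
$$F(x+x')\ge F(x)+\xi\cdot x'-o(|x'|)\qquad\text{and}\qquad F(x+x')\ge F(x)-\eta|x'|.$$
The second inequality yields $G_s(z_0+x)\ge6\eta s$ for $s\le\rho/2$. Together with (4) and the first inequality, this shows that $(z_0+x,\ p+\xi-(\iota,\iota))$ is admissible for every small $\iota>0$. Hence $\Psi(p+\xi)\le\Psi^*$, so $v\cdot\xi+c|\xi|^2\le\zeta$. It follows that
$$\frac{\eta^2}{100}\le\frac{\xi\cdot e}t\le M\zeta-Mc|\xi|^2+|\xi||y|\le M\zeta+\frac{18}{4Mc}<\frac{\eta^2}{100}.$$
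This contradiction proves the claim.

Take $z^*=z_0+tMv$. The bounds $0\le F\le\eta t/8$ give assertion 2. For $t\le s\le\rho/2$ and $z\in R$, we have $G_s(z)\ge8\eta s-\eta t/4\ge\eta s$. Larger $s$ are covered by (4). ∎

The last lemma is the high-low inequality in operator form, followed by the classical dyadic decomposition of an order.

**Lemma E.2 (Ordered High-Low Inequality).** Let $\chi$ be smooth and compactly supported with integral zero, and let $0<w\le1$. Let $(U_j,V_j)$ and $(Q_i,C_i)$ be two families in $[0,1]\times\mathbb R$, indexed by subsets of $[n]$. Suppose that every square of side $w$ contains at most $M_1$ members of the first family and at most $M_2$ of the second. Then
$$\Big|\sum_{j<i}\frac1w\chi\Big(\frac{V_j-Q_iU_j-C_i}w\Big)\Big|=O_\chi\Big(n\log(2n)\,w^{-3/2}\sqrt{M_1M_2}\Big).$$

*Proof.* Put $K_i(U,V)=w^{-1}\chi((V-Q_iU-C_i)/w)$ and $F=\sum_i\alpha_iK_i$. Let $\vartheta\ge0$ be smooth, equal to $1$ on $[-1,2]$, and supported in $[-2,3]$. Write $\Delta Q=Q_i-Q_{i'}$ and $\Delta C=C_i-C_{i'}$. Then
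$$\iint\vartheta(U)K_iK_{i'}\,dU\,dV=\frac1w\int\vartheta(U)\,\Xi\Big(\frac{\Delta Q\,U+\Delta C}w\Big)dU,$$
where $\Xi$ is the autocorrelation of $\chi$. This vanishes unless $|\Delta C|=O(|\Delta Q|+w)$.

Since $\int\chi=0$, the function $\Xi$ is the second derivative of a compactly supported function. Integrating by parts twice therefore bounds the display by $O(w^{-1}(1+|\Delta Q|/w)^{-3})$. For fixed $i$, only $O((k+1)M_2)$ indices $i'$ with $kw\le|\Delta Q|<(k+1)w$ contribute. Schur's test gives
$$\iint\vartheta F^2=O(w^{-1}M_2|\alpha|^2).$$

The same estimate holds for $w\partial_UF$, $w\partial_VF$ and $w^2\partial_U\partial_VF$, which have the same form with $\chi'$ or $\chi''$ in place of $\chi$. On a square of side $w$, the fundamental theorem of calculus in each variable bounds $\sup F^2$ by $O(w^{-2})$ times the sum of the integrals of the squares of these four functions. Summing over a grid,
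$$\sum_jF(U_j,V_j)^2=O(w^{-3}M_1M_2|\alpha|^2).$$
So the matrix $(K_i(U_j,V_j))$ has operator norm $O(w^{-3/2}\sqrt{M_1M_2})$.

Finally, split the pairs $j<i$ according to the highest binary digit at which $i$ and $j$ differ. This gives $O(\log 2n)$ families of rectangles, and the rectangles within a family have disjoint rows and disjoint columns. By Cauchy–Schwarz, each family contributes at most $n$ times the operator norm. ∎
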